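# Efficient Inter-operator Spectrum Pooling without Money: A Sharp Stability Threshold for Jacobi Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile operators (OPs) can carry device-to-device traffic between their subscribers over a common spectrum pool. If each OP simply announces its contribution, the equilibrium pool is in general too small, and the parallel negotiation, known as Jacobi play, has to be slowed down by smoothing parameters. We determine how much smoothing an *efficient* negotiation needs.

We consider $N\ge3$ OPs with private contribution caps and normal utilities, for which a small pool is worth its cost. We construct a protocol that uses no money, depends only on $N$, and asks each OP for at most five numbers per round. All its Nash equilibria give the same Pareto-optimal allocation. Jacobi play converges to this allocation from every starting point for all smoothing parameters in $(0,1)$ whose sum is below two. No quasi-linearity or curvature bound is needed.

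The constant two cannot be improved. Any efficient protocol with a regular equilibrium, meaning an interior one with smooth outcomes and nondegenerate best responses, has an unstable equilibrium for some utilities once the sum exceeds two. The restriction on the sum disappears if OPs that disagree about the pool size can be served in separate time slots, which they value separately.

## I. Introduction

Device-to-device (D2D) links between subscribers of different OPs need spectrum that all of these OPs may use. One way to provide it is a pool of licensed spectrum. Since the OPs are competitors, the pool should be negotiated without payments and without handing utility functions to another party.

Cho, Koufos, Jäntti and Kim [1] model this negotiation as a game in which each OP announces its own contribution. Parallel best responses can diverge for $N\ge3$. They therefore use Jacobi play (JP), in which OP $i$ moves a fraction $\kappa_i$ of the way to its best response. Their stability condition is
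$$\kappa_i<\frac{2}{1+(N-1)|J_i|},$$
where $J_i\in(-1,0)$ is the slope of the best response. Over all slopes, the bound falls to $2/N$. The same effect is classical in oligopoly theory [2], [3].

As noted in [1], the equilibrium is in general not Pareto-optimal. The pool is a public good, and each OP ignores the benefit that its contribution gives to the others [4]. Other money-free protocols for OPs rely on favors in a repeated game [5] or on reciprocity [6]. They address the division of contested resources.

Games with efficient equilibria are known from mechanism design [7]–[9], but their equilibria can be unstable. Stability under particular adjustment processes was obtained on restricted preference domains in [10]–[12]. The closest results to ours are the supermodular mechanisms of Chen [13] and Van Essen [14], and the contractive mechanisms of Healy and Mathevet [15]. Their stability guarantees are for quasi-linear utilities, with mechanism parameters tuned to a bound on curvature. Neither assumption fits spectrum pooling. An OP pays in spectrum, whose value is nonlinear, and curvature is private information.

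Recent work gives dynamics that compute Lindahl equilibria [16], [17], but these are prescribed updates rather than best responses in a negotiation game. Continuous-time best-response dynamics in many given concave games, including public-good games, are studied in [18].

This leaves two questions. Can an efficient protocol tolerate the smoothing parameters that the inefficient one tolerates? Can a better protocol tolerate larger ones? Our contributions are as follows.

- **An efficient protocol that converges globally.** For $N\ge3$ and utilities satisfying (A1) and (A2) below, all equilibria give the Lindahl allocation. JP converges to this allocation for all constant $\kappa_i\in(0,1)$ with $\sum_i\kappa_i<2$. The result extends to a wide class of time-varying parameters, including sequential best responses (Theorem 1).

- **A matching converse.** No efficient protocol with a regular equilibrium keeps all its equilibria stable for all utilities when $\sum_i\kappa_i>2$, whatever the finite dimension of its messages (Theorem 2). The limit $2/N$ of [1] thus applies to all such protocols. For $N\ge3$, none of them is contractive for all curvatures.

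- **A way around the limit.** If the pool size may differ between time slots during a disagreement, and OPs value the slots separately, the bound on the sum is not needed (Proposition 4).

Several ingredients are borrowed. Additive requests and shares set by other players come from [9]. Quadratic penalties for auxiliary messages appear in [8], [12], [13], [15]. The ideal update (8) below is the Peaceman–Rachford form of the primal-dual method of multipliers [19], and it is also the scattering rule of a wave digital filter [20]. Maximum-norm arguments are standard for asynchronous iterations [21]. The OPs' responses do not reveal the ideal update when utilities are not quasi-linear. The main step here is to bracket it with a single best response, and to show that moving to the bracket suffices.

Section II gives the model, and Section III constructs the game. Section IV gives the sufficient and the necessary condition. Section V contains an example, and Section VI concludes. The proofs are in the Appendix.

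## II. System model and problem formulation

### A. System model

There are $N\ge3$ OPs. OP $i$ contributes $\beta_i$, and the pool has size $y\ge0$. The service constraints of OP $i$ give it a private cap $\beta_i^{\max}\in(0,\infty)$. An allocation is *feasible* if $0\le\beta_i\le\beta_i^{\max}$ for all $i$ and $y\le\sum_i\beta_i$.

An outcome with $\beta_i\le\beta_i^{\max}$ is *acceptable* to OP $i$ and has utility $U_i(\beta_i,y)$. A negative $\beta_i$ means extra spectrum and will occur only in tentative outcomes. Unacceptable outcomes rank below all acceptable ones, and among them a smaller $\beta_i$ is better.

The function $U_i$ is continuous with values in $[-\infty,\infty)$. For $y>0$ it is finite and $C^1$, with $\partial U_i/\partial y>0>\partial U_i/\partial\beta_i$. Let
$$\rho_i(\beta_i,y)=-\frac{\partial U_i/\partial y}{\partial U_i/\partial\beta_i}>0$$
be the amount of its own spectrum that OP $i$ would give for one more unit of pool. A *profile* is a list of caps and utilities satisfying the following two assumptions.

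**(A1) Normality.** Each $\rho_i$ is nonincreasing in $\beta_i$ and strictly decreasing in $y$.

**(A2) A small pool is worth its cost.** $\lim_{u\downarrow0}\sum_i\rho_i(u,u)>1$.

**Remark 1.** Assumption (A1) holds for $U_i=g_i(y)-c_i(\beta_i)$ with $g_i$ strictly concave and $c_i$ convex. For intra-operator overlay, with fixed positive mode-selection fractions and positive weights, both the weighted sum rate and the proportional fair utility of [1] have this form. Indeed, with bandwidth $w$, signal $S$, interference $I$ and noise density $\nu>0$, the rate
$$w\ln\Big(1+\frac{S}{\nu w+I}\Big)=\int_I^{I+S}\frac{w}{\nu w+u}\,du$$
is strictly increasing and strictly concave in $w$. Expectations and logarithms preserve both properties.

We write $x=\ln y$. Let $\pi_i(x)$ be the largest $p>0$ such that
$$pe^x\le\beta_i^{\max}\quad\text{and}\quad p\le\rho_i(pe^x,e^x).$$
An OP that must supply the share $\pi_i(x)$ of the pool wants the pool to have size $e^x$. The next statement is a version of classical results [22], [23].

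**Proposition 1.** *Each $\pi_i$ is continuous and strictly decreasing, and $\sum_i\pi_i(x)=1$ has a unique solution $x^*$. The Lindahl allocation*
$$y^*=e^{x^*},\qquad\beta_i^*=p_i^*y^*,\qquad p_i^*=\pi_i(x^*)$$
*is feasible and Pareto-optimal. Every OP strictly prefers it to no sharing, and no group of OPs can Pareto-improve on it by supplying a pool alone.*

*Proof.* See Appendix A.

### B. Problem formulation

A *protocol* consists of convex finite-dimensional message sets $M_i$ and outcome functions $y(m)\ge0$ and $\beta_i(m)$. It does not depend on the profile. It is *efficient* if, for every profile, a Nash equilibrium (NE) exists and every NE outcome is feasible and Pareto-optimal.

The JP dynamic is
$$m_i^{(t+1)}=(1-\kappa_i^{(t)})\,m_i^{(t)}+\kappa_i^{(t)}BR_i(m_{-i}^{(t)}),\tag{1}$$
where $BR_i$ is the best response and $\kappa_i^{(t)}\ge0$. An NE $m^*$ is *stable* if, for every $\epsilon>0$, JP started close enough to $m^*$ keeps $|y(m^{(t)})-y(m^*)|<\epsilon$ for all $t$.

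We use three conditions on the smoothing parameters.

**(S1)** $\sum_t\kappa_i^{(t)}=\infty$ for every $i$.

**(S2)** For some $\varepsilon\in(0,1]$, we have $\kappa_i^{(t)}+\varepsilon\kappa_j^{(t)}\le1$ for all $t$ and all $i\ne j$.

**(S3)** $\sup_t\sum_i\kappa_i^{(t)}<2$.

Condition (S2) holds if the parameters are bounded away from one. It also holds if the OPs take full best-response steps one at a time. Subject to these conditions, the parameters may depend on the history in any way.

## III. Non-cooperative game model

### A. Design of messages and contributions

Arrange the OPs on the path $1,2,\dots,N$. Write $j\sim i$ for neighbors, and let $n_i\in\{1,2\}$ be the number of neighbors of $i$. Each link has a *keeper* that is not one of its ends. Link $\{k,k+1\}$ is kept by OP $k+2$, except that the last link is kept by OP 1.

OP $i$ sends at most five real numbers:

- a *request* $s_i$;
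- a *proposal* $a_{ij}$ for each $j\sim i$;
- two *records* $v_{kl}$ and $v_{lk}$, if it keeps the link $\{k,l\}$.

The pool size is $y=e^x$ with $x=\sum_is_i$. The records determine estimates of $x$ and tentative shares:
$$z_{ij}=\frac{v_{ij}+v_{ji}}2,\qquad z_i=\frac1{n_i}\sum_{j\sim i}z_{ij},\qquad p_i=\frac1N+\sum_{j\sim i}\frac{v_{ij}-v_{ji}}2.\tag{2}$$
The shares always sum to one. OP $i$ faces the tariff
$$T_i(x)=p_ie^x+n_i\big[e^x(x-z_i-1)+e^{z_i}\big].\tag{3}$$
The bracket is nonnegative and vanishes at $x=z_i$. We have $T_i'(x)=q_i(x)e^x$, where the marginal share is
$$q_i(x)=p_i+n_i(x-z_i)=n_i(x-o_i),\qquad o_i=\frac1{n_i}\Big(\sum_{j\sim i}v_{ji}-\frac1N\Big).\tag{4}$$
The function $T_i$ is determined by records that other OPs send.

The function $h_i(x)=q_i(x)e^x$ is an increasing bijection from $[o_i,\infty)$ onto $[0,\infty)$. Define
$$\tilde x_i=h_i^{-1}\big(\max\{T_i(x),0\}\big),\qquad d_{ij}=\operatorname{median}\{0,\ x-z_{ij},\ \tilde x_i-z_{ij}\}.\tag{5}$$
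Thus $d_{ij}$ is the displacement from $z_{ij}$ to the interval with ends $x$ and $\tilde x_i$. It is a continuous function of $x$ and of the records on the links at $i$.

Let $\sigma_{ij}$ be any continuous function of the same variables such that
$$\operatorname{sign}\sigma_{ij}=\operatorname{sign}d_{ij},\qquad|\sigma_{ij}|\le|d_{ij}|.\tag{6}$$
The contribution of OP $i$ is
$$\beta_i=T_i(x)+\sum_{j\sim i}(a_{ij}-v_{ij}-2\sigma_{ij})^2+\sum_{v_{kl}\text{ sent by }i}(v_{kl}-a_{kl})^2.\tag{7}$$

We call this protocol $\mathcal G$. The *basic version* takes $\sigma_{ij}=d_{ij}$. There is also a *smooth version*, in which $\sigma_{ij}$, and hence all outcome functions, are $C^\infty$ (Appendix H). In every version, $\sum_i\beta_i\ge\sum_ip_iy=y$ for all messages.

### B. Best responses

**Lemma 1.** *For all messages of the others, OP $i$ has a unique best response. It chooses $s_i$ so that $x=x_i(v)$, where $x_i(v)\ge o_i$ is its favorite point on the tariff (3). It proposes*
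$$b_{ij}(v)=v_{ij}+2\sigma_{ij}\big|_{x=x_i(v)},$$
*and it copies the proposals on the link it keeps into the records. The functions $x_i$ and $b_{ij}$ are continuous.*

*Proof.* See Appendix B.

Let $\xi_i(v)$ be the unique solution of $\pi_i(\xi)=q_i(\xi)$. We would like OP $i$ to move each estimate $z_{ij}$ to $\xi_i$, that is, to propose
$$\tau_{ij}(v)=2\xi_i(v)-v_{ji}=v_{ij}+2\big(\xi_i(v)-z_{ij}\big).\tag{8}$$
For a quasi-linear utility and a slack cap, $x_i=\xi_i$. In general the two differ, because the size of an OP's contribution changes what it will give at the margin. The next lemma shows that the protocol can still move toward (8) without passing it.

Let $v^*$ be the record vector with all $z_{ij}=x^*$ and all $p_i=p_i^*$. By (2), there is exactly one:
$$v^*_{k,k+1}=x^*+\sum_{l\le k}\Big(p_l^*-\frac1N\Big),\qquad v^*_{k+1,k}=2x^*-v^*_{k,k+1}.$$
At $v^*$ we have $q_i(x^*)=\pi_i(x^*)$, so $\tau(v^*)=v^*$. Throughout, "between" includes the end points.

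**Lemma 2.** *Evaluate $\tilde x_i$ at $x=x_i(v)$.*

*(a) The point $\xi_i(v)$ lies between $x_i(v)$ and $\tilde x_i$. Hence $b_{ij}(v)$ lies between $v_{ij}$ and $\tau_{ij}(v)$.*

*(b) We have $b(v)=v$ if and only if $v=v^*$. Moreover, $x_i(v^*)=x^*$ for all $i$.*

*Proof.* See Appendix C.

### C. Existence and uniqueness of the NE outcome

**Proposition 2.** *The NEs of $\mathcal G$ are exactly the messages with $a=v=v^*$ and $\sum_is_i=x^*$. They all give the Lindahl allocation, so $\mathcal G$ is efficient.*

*Proof.* By Lemma 1, the NE conditions are $v=a$, $a=b(v)$, and $x=x_i(v)$ for all $i$. Now apply Lemma 2(b). At such messages, $\beta_i=T_i(x^*)=p_i^*y^*$. ∎

**Remark 2.** In [1], the NE of the contribution game is proposed as a threat point for cooperation. Suppose that no cap binds there and that some OP's contribution is interior. That OP has $\rho_i=1$, so $\sum_i\rho_i>1$. Assumptions (A1) and (A2) then hold for the increments over this point. Running $\mathcal G$ on the increments makes every OP strictly better off than at the threat point.

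## IV. Convergence of the Jacobi-play dynamic

### A. Sufficient condition for convergence

Write $k(i,j)$ for the keeper of link $\{i,j\}$. By Lemma 1, the dynamic (1) gives
$$\begin{aligned}a_{ij}^{(t+1)}&=(1-\kappa_i^{(t)})\,a_{ij}^{(t)}+\kappa_i^{(t)}b_{ij}^{(t)},\\ v_{ij}^{(t+1)}&=(1-\kappa_{k(i,j)}^{(t)})\,v_{ij}^{(t)}+\kappa_{k(i,j)}^{(t)}a_{ij}^{(t)},\end{aligned}\tag{9}$$
where $b^{(t)}=b(v^{(t)})$. Summing the updates of the requests gives
$$x^{(t+1)}=\Big(1-\sum_i\kappa_i^{(t)}\Big)x^{(t)}+\sum_i\kappa_i^{(t)}x_i(v^{(t)}).\tag{10}$$

The requests do not enter (9), so we study (9) first. A proposal may stall away from its target, and the next lemma allows for this.

**Lemma 3.** *Let all difference quotients of the functions $\phi_i:\mathbb R\to\mathbb R$ lie in $(0,1)$. Suppose that the map*
$$\tau_{ij}(v)=2\phi_i\Big(\frac1{n_i}\sum_{k\sim i}v_{ki}\Big)-v_{ji}\tag{11}$$
*has a fixed point $v^*$. Let (9) hold under (S2), with arbitrary $b_{ij}^{(t)}$ between $v_{ij}^{(t)}$ and $\tau_{ij}(v^{(t)})$. Then $v^*$ is the only fixed point of $\tau$, the error*
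$$D^{(t)}=\max\{\|a^{(t)}-v^*\|_\infty,\ \|v^{(t)}-v^*\|_\infty\}$$
*is nonincreasing, and $v^{(t)}$ converges to some limit.*

*Proof.* See Appendix D.

The path is used here. At an OP with three or more neighbors, the map (11) would expand the maximum norm.

**Theorem 1.** *Let $N\ge3$, and assume (A1), (A2) and (S1)–(S3). From arbitrary initial messages, JP in $\mathcal G$ satisfies*
$$a^{(t)}\to v^*,\qquad v^{(t)}\to v^*,\qquad x^{(t)}\to x^*.$$
*The pool and all contributions converge to the Lindahl allocation, and every NE is stable.*

*Proof.* See Appendix E.

Theorem 1 does not assert that the individual requests converge, and only their sum affects the outcome. Under mild extra conditions they converge as well.

**Proposition 3.** *In the setting of Theorem 1, take the basic version. Suppose that each $\rho_i$ is $C^1$ with $\partial\rho_i/\partial y<0$, and that $\inf_{i,t}\kappa_i^{(t)}>0$. Then the messages converge geometrically to a single NE.*

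*Proof.* See Appendix F.

### B. Necessary condition for stability

We now consider arbitrary protocols. A profile is *smooth and separable* if $U_i=g_i(y)-c_i(\beta_i)$, where $c_i$ is $C^2$ and $g_i$ is $C^2$ on $(0,\infty)$. Let $u_i(m)$ be the payoff of OP $i$, taken to be $-\infty$ at unacceptable outcomes.

An NE $m^*$ for such a profile is *regular* if the following conditions hold for every $i$.

**(R1)** The point $m^*$ is interior, the outcome functions are $C^2$ near it, $y(m^*)>0$, and $0<\beta_i(m^*)<\beta_i^{\max}$.

**(R2)** The Hessian of $u_i$ in $m_i$ is negative definite at $m^*$.

**(R3)** If $m_{-i}^n\to m_{-i}^*$ and $\liminf_n u_i(m^n)\ge u_i(m^*)$, then $m_i^n\to m_i^*$.

These conditions make the best responses single-valued and differentiable near $m^*$, as a Jacobian analysis like that of [1] requires. Condition (R3) is automatic if the outcome functions are continuous, $M_i$ is compact, and $m_i^*$ is the only best response to $m_{-i}^*$.

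**Theorem 2.** *Let $m^*$ be a regular NE of any protocol, for some smooth and separable profile. Let $\mathcal I=\{i:\nabla_{m_i}y(m^*)\ne0\}$.*

*(a) If the protocol is efficient, then $\mathcal I$ contains every OP.*

*(b) Let the parameters $\kappa_i>0$ be constant, with $\sum_{i\in\mathcal I}\kappa_i>2$. Then there is a smooth and separable profile, differing only in the functions $g_i$, for which $m^*$ is a regular NE that is not stable.*

*Proof.* See Appendix G.

Efficiency forces the protocol to give every OP control of the pool size. An OP with a sharply curved utility uses this control to correct almost the whole error in the pool. When all OPs do so at once, the error is multiplied by nearly $1-\sum_i\kappa_i$, whatever the other messages mean.

**Corollary 1.** *Let $N\ge3$, and fix constant $\kappa_i\in(0,1)$ with $\sum_i\kappa_i\ne2$. Consider the efficient protocols that have a regular NE for at least one profile. One of them has only stable NEs, for every profile, if and only if*
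$$\sum_i\kappa_i<2.$$
*The smooth version of $\mathcal G$ works for all such parameters.*

*Proof.* See Appendix H.

**Remark 3.** Theorem 2 applies to undamped best responses, for which $\sum_i\kappa_i=N\ge3$. Hence a restriction on the utilities, such as the curvature bound in [15], is unavoidable for contractive efficient protocols with a regular NE. Additional message dimensions cannot replace it.

### C. Distributed algorithm and time sharing

In each round, OP $i$ performs the following steps.

1. Read the records on its own links, the proposals on the link it keeps, and the sum of the other requests.
2. Find its favorite point $x_i$ on the tariff (3). This is a single-peaked problem in one variable.
3. Form the best response of Lemma 1 and apply (1).

Each OP may pick any constant $\kappa_i\in(0,2/N)$ on its own, without estimating any slope.

Away from equilibrium, a tentative contribution may be negative or exceed a cap. If the negotiation stops early, each OP can clip its contribution to $[0,\beta_i^{\max}]$, and the pool can be set to the sum. These allocations are feasible and also converge to the Lindahl allocation.

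Theorem 2 concerns protocols with a single pool size. Suppose instead that a frame has $N$ slots. In slot $k$ the pool is $e^{s_k}$, OP $k$ contributes (7) with $x=s_k$, and each other OP $i$ contributes $T_i(s_k)$. The contributions cover the pool in every slot. Assume that each OP values the slots separately: if its outcomes in two frames differ in only one slot, it ranks the frames by that slot.

**Proposition 4.** *Assume (A1) and (A2). The time-shared protocol has a unique NE, which gives the Lindahl allocation in every slot. Under (S1) and (S2) alone, JP converges to it from arbitrary initial messages.*

*Proof.* See Appendix E.

## V. Illustration

Consider the proportional fair utility of [1] with equal weights, all D2D users in D2D mode, and negligible noise. Rates are then proportional to bandwidth. Normalizing each OP's non-cellular spectrum to one gives, up to a constant,
$$U_i=\tfrac12\ln(1-\beta_i)+\tfrac12\ln y,\qquad\rho_i=\frac{1-\beta_i}{y}.$$
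Take caps in $(1/2,1)$ and no minimum contribution. This utility is not quasi-linear, and its curvature is unbounded near $y=0$.

In the contribution game, $\rho_i=1$ gives $\beta_i=1/(N+1)$. The pool stays below one however many OPs join. In $\mathcal G$, the condition $\rho_i=\beta_i/y$ gives $\beta_i=1/2$ and $y=N/2$. Each OP's geometric mean rate $e^{U_i}$ is larger by the factor $(N+1)/(2\sqrt N)$.

| $N$ | Pool in the contribution game | Pool in $\mathcal G$ | Rate factor |
|---|---|---|---|
| 3 | 0.75 | 1.5 | 1.15 |
| 5 | 0.83 | 2.5 | 1.34 |
| 10 | 0.91 | 5.0 | 1.74 |

By Proposition 3, the basic version converges geometrically for all constant $\kappa_i\in(0,2/N)$.

## VI. Conclusions

For normal utilities, and when a small pool is worth its cost, self-interested OPs can negotiate a Pareto-optimal pool without money through one fixed protocol. Constant smoothing parameters in $(0,1)$ need only sum to less than two. No efficient protocol with a single pool size and a regular equilibrium is stable for all utilities beyond this limit. Time sharing removes the limit when the slots are valued separately.

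We have not decided the case in which the sum equals two, or the case of constant parameters with some $\kappa_i\ge1$ and a sum below two. Our geometric rate is not explicit in $N$, and the optimal number of rounds remains open.

## Appendix

### A. Proof of Proposition 1

For $p\ge0$, let
$$G_i(p,x)=p-\rho_i\big(\min\{pe^x,\beta_i^{\max}\},\,e^x\big).$$
This function is continuous and, by (A1), strictly increasing in both variables. It is negative at $p=0$ and tends to infinity with $p$. Its zero $P_i(x)$ is therefore positive, continuous and strictly decreasing. So is
$$\pi_i(x)=\min\{P_i(x),\ \beta_i^{\max}e^{-x}\},\tag{12}$$
and $\pi_i(x)\to0$ as $x\to\infty$.

By (A2), there is $0<u\le\min_i\beta_i^{\max}$ with $\sum_i\rho_i(u,u)>1$. Suppose that $\sum_i\pi_i(\ln u)\le1$. Then each share is below one, so no cap binds, and $\pi_i=\rho_i(\pi_iu,u)\ge\rho_i(u,u)$. Summing gives a contradiction. Hence $x^*$ exists and is unique, and the Lindahl allocation is feasible.

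Along the acceptable part of the ray $\beta_i=p_i^*y$, the derivative of $U_i$ has the sign of $\rho_i(p_i^*y,y)-p_i^*$. This expression is strictly decreasing. At $y^*$ it is zero, or it is positive and the cap binds. So $y^*$ is the unique maximizer on the ray.

It follows that every outcome with $\beta_i\ge p_i^*y$, other than $(\beta_i^*,y^*)$, is strictly worse for OP $i$. This includes no sharing. If all members of a group $C$ are weakly better off and one is strictly better off, then
$$\sum_{i\in C}\beta_i<\sum_{i\in C}p_i^*y\le y.$$
The group cannot supply this pool. Taking $C$ to be all OPs gives Pareto optimality. ∎

### B. Proof of Lemma 1

Let $\Gamma_i$ be the set of triples $(\beta,y,q)$ with $y>0$ and $q\ge0$ such that

- $q=\rho_i(\beta,y)$ if $\beta<\beta_i^{\max}$;
- $q\le\rho_i(\beta,y)$ if $\beta=\beta_i^{\max}$;
- $q=0$ if $\beta>\beta_i^{\max}$.

This set is relatively closed in $\{y>0\}$. It has the following property.

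**(P)** *No triple of $\Gamma_i$ is strictly below another in all three coordinates.*

Indeed, suppose that $\beta<\beta'$, $y<y'$ and $q<q'$. Then $q'>0$, so $\beta<\beta'\le\beta_i^{\max}$. By (A1), $q=\rho_i(\beta,y)\ge\rho_i(\beta',y')\ge q'$, a contradiction.

OP $i$ can give $x$ any value through $s_i$. For that value, exactly one choice of its other messages makes all squares in (7) vanish, and this choice is strictly best. It remains to choose $x$ on the tariff. The tariff strictly decreases up to $o_i$ and then strictly increases to infinity.

If $T_i(o_i)\ge\beta_i^{\max}$, the unique best choice is $x_i=o_i$. Otherwise the acceptable values of $x$ form an interval with a finite right end larger than $o_i$. On this interval, the derivative of $U_i(T_i(x),e^x)$ has the sign of
$$\rho_i(T_i(x),e^x)-q_i(x).$$
This expression is positive for $x\le o_i$ and strictly decreasing for $x\ge o_i$. The utility is therefore single-peaked, with a unique maximizer $x_i$. In both cases,
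$$\big(T_i(x_i),\,e^{x_i},\,q_i(x_i)\big)\in\Gamma_i.\tag{13}$$

Any solution of (13) lies in $[o_i,\infty)$, where all three coordinates strictly increase. By (P), the solution is unique.

Finally, $x_i(v)$ is locally bounded, because $x_i\ge o_i$ and either $x_i=o_i$ or $T_i(x_i)\le\beta_i^{\max}$. Its graph is closed, because $\Gamma_i$ is closed and (13) has a unique solution. Hence $x_i$ is continuous, and so is $b_{ij}$. ∎

### C. Proof of Lemma 2

(a) We have $q_i(\xi_i)=\pi_i(\xi_i)>0$. By (12),
$$\big(h_i(\xi_i),\,e^{\xi_i},\,q_i(\xi_i)\big)\in\Gamma_i,\qquad h_i(\xi_i)>0.$$
Compare this triple with (13).

- If $x_i<\xi_i$, then (P) forces $T_i(x_i)\ge h_i(\xi_i)$, so $\tilde x_i\ge\xi_i$.
- If $x_i>\xi_i$, then (P) forces $T_i(x_i)\le h_i(\xi_i)$, so $\tilde x_i\le\xi_i$.

Thus $\xi_i$ lies between $x_i$ and $\tilde x_i$. By (5) and (6), $\sigma_{ij}$ lies between $0$ and $\xi_i-z_{ij}$. The second claim now follows from (8).

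(b) Suppose that $b(v)=v$. Then all $d_{ij}$ vanish, so each $z_{ij}$ lies between $x_i$ and $\tilde x_i$. So does their average $z_i$. In particular $z_i\ge o_i$, and therefore
$$T_i(x_i)\ge T_i(o_i)=n_i(e^{z_i}-e^{o_i})\ge0.$$
Hence $h_i(\tilde x_i)=T_i(x_i)$. We also have $h_i(z_i)=T_i(z_i)$.

Both $h_i$ and $T_i$ strictly increase on $[o_i,\infty)$, so $\tilde x_i-z_i$ and $x_i-z_i$ have the same sign. Since $z_i$ lies between $x_i$ and $\tilde x_i$, both differences are zero. With (a), this gives
$$z_{ij}=x_i=\xi_i\quad\text{for all }j\sim i.$$

Since $z_{ij}=z_{ji}$ and the path is connected, all these numbers have a common value $\bar x$. Then $p_i=q_i(\bar x)=\pi_i(\bar x)$. The shares sum to one, so $\bar x=x^*$ and $v=v^*$.

Conversely, at $v=v^*$ we have $T_i(x^*)=h_i(x^*)=p_i^*y^*$ and $q_i(x^*)=p_i^*$. Thus $x^*$ solves (13). Hence $x_i=\tilde x_i=z_{ij}=x^*$ and $b(v^*)=v^*$. ∎

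### D. Proof of Lemma 3

*Step 1: differences of $\tau$.* For two record vectors $v'$ and $v''$, let $\Delta=v'-v''$. By (11), there is $\theta\in(0,1)$ such that
$$\tau_{ij}(v')-\tau_{ij}(v'')=\begin{cases}\theta\Delta_{ki}-(1-\theta)\Delta_{ji},&\text{if $i$ has neighbors $j$ and $k$},\\(2\theta-1)\Delta_{ji},&\text{if $i$ is an end of the path}.\end{cases}\tag{14}$$
Here $\theta$ is the difference quotient of $\phi_i$, or $1/2$ if its two arguments coincide. So $\tau$ is nonexpansive in the maximum norm. This gives $\|b^{(t)}-v^*\|_\infty\le D^{(t)}$, and (9) shows that $D^{(t)}$ is nonincreasing.

*Step 2: a maximum principle.* Let $\omega=(\omega_{ij})$ be a nonnegative vector. Suppose that for every ordered pair of neighbors there are $v',v''$ with
$$|v'-v''|\le\omega\ \text{ componentwise},\qquad\omega_{ij}\le|\tau_{ij}(v')-\tau_{ij}(v'')|.$$
We claim that $\omega=0$.

Otherwise, let $\omega_{ij}>0$ be a largest entry. By (14), $i$ is not an end, and $\omega_{ki}$ is also a largest entry, where $k$ is the other neighbor of $i$. Repeating the argument moves along the path away from $j$ until it reaches an end. This is a contradiction.

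If $v$ is a fixed point of $\tau$, taking $\omega=|v-v^*|$ shows that $v=v^*$.

*Step 3: a record oscillates no more than its target.* Fix $(i,j)$. Write $a_t,v_t,\tau_t$ for its proposal, record and target. Write $\kappa_t,\kappa_t'$ for the parameters of OP $i$ and of the keeper. All these sequences are bounded.

Suppose that $\limsup v_t>\limsup\tau_t$. We show that $v_t$ converges. Choose $\ell$ strictly between the two upper limits, and consider only times after which $\tau_t<\ell$ always holds. Then
$$L_t=\max\{a_t,v_t,\ell\}$$
is nonincreasing. It is therefore at least $\limsup v_t>\ell$, so $L_t=\max\{a_t,v_t\}$.

If $v_{t+1}<v_t$, then $a_t<v_t=L_t$. In this case
$$v_{t+1}=L_t-\kappa_t'(v_t-a_t),\qquad a_{t+1}\le L_t-(1-\kappa_t)(v_t-a_t).$$
By (S2), $1-\kappa_t\ge\varepsilon\kappa_t'$. Hence
$$L_t-L_{t+1}\ge\varepsilon\,(v_t-v_{t+1}).$$
The downward steps of $v_t$ thus have a finite sum. Since $v_t$ is bounded, it converges.

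By symmetry, $v_t$ also converges if $\liminf v_t<\liminf\tau_t$. In every case,
$$\limsup v_t-\liminf v_t\le\limsup\tau_t-\liminf\tau_t.\tag{15}$$

*Step 4: convergence.* Let $\omega_{ij}$ be the left side of (15). Since $\tau$ is continuous and $v^{(t)}$ is bounded, the right side equals $\tau_{ij}(v')-\tau_{ij}(v'')$ for two limit points $v',v''$ of $v^{(t)}$. Any two limit points satisfy $|v'-v''|\le\omega$. Step 2 gives $\omega=0$, so $v^{(t)}$ converges. ∎

### E. Proofs of Theorem 1 and Proposition 4

By (4), the map (8) has the form (11), where $\phi_i$ is the inverse of
$$x\mapsto x-\frac{\pi_i(x)-1/N}{n_i}.$$
This function is continuous and its difference quotients exceed one. So $\phi_i$ is defined on $\mathbb R$ and has difference quotients in $(0,1)$. By Lemma 2(a), Lemma 3 applies, and $v^{(t)}$ has a limit $v^\infty$.

We use an elementary fact. Suppose that $w_{t+1}=(1-\lambda_t)w_t+\lambda_tr_t$, where $\lambda_t\in[0,1]$, $\sum_t\lambda_t=\infty$ and $r_t\to r$. Then $w_t\to r$.

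By continuity, $b^{(t)}\to b(v^\infty)$. Applying this fact and (S1) to the two lines of (9) gives first $a^{(t)}\to b(v^\infty)$ and then $v^{(t)}\to b(v^\infty)$. Thus $b(v^\infty)=v^\infty$, and Lemma 2(b) yields
$$a^{(t)}\to v^*,\qquad v^{(t)}\to v^*,\qquad r_t:=\max_i|x_i(v^{(t)})-x^*|\to0.\tag{16}$$
Condition (S3) has not been used so far.

Let $\Lambda_t=\sum_i\kappa_i^{(t)}$ and $c=1-\frac12\sup_t\Lambda_t$. By (S3), $c\in(0,1]$ and $|1-\Lambda_t|\le1-c\Lambda_t$. Equation (10) gives
$$|x^{(t+1)}-x^*|\le(1-c\Lambda_t)\,|x^{(t)}-x^*|+c\Lambda_t\,\frac{r_t}{c}.\tag{17}$$
Hence $x^{(t)}\to x^*$. The outcome is a continuous function of $(x,a,v)$, so it converges to the Lindahl allocation.

For stability, note that $D^{(t)}\le D^{(0)}$. So $\sup_tr_t$ is small when $D^{(0)}$ is small. By (17),
$$|x^{(t)}-x^*|\le\max\Big\{|x^{(0)}-x^*|,\ \frac1c\sup_nr_n\Big\}.$$
This proves Theorem 1.

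In the time-shared protocol, the message of OP $i$ affects its own outcome only in slot $i$. Its best response is therefore that of Lemma 1, with $s_i=x_i(v)$. By Lemma 2(b), the unique NE is $a=v=v^*$ with all $s_i=x^*$. Equations (9) and (16) still hold. Equation (10) is replaced by
$$s_i^{(t+1)}=(1-\kappa_i^{(t)})s_i^{(t)}+\kappa_i^{(t)}x_i(v^{(t)}),$$
so $s_i^{(t)}\to x^*$ by (S1). This proves Proposition 4. ∎

### F. Proof of Proposition 3

Near $(P_i(x^*),x^*)$, the difference quotients of $G_i$ in each variable lie between positive constants. By (12), those of $\pi_i$ near $x^*$ lie in a compact subset of $(-\infty,0)$. Near its equilibrium argument, $\phi_i$ therefore has difference quotients in $[\eta,1-\eta]$ for some $\eta>0$. We decrease $\eta$ below when needed.

*A local progress bound.* Near $v^*$ we have $z_i>o_i$, and so
$$h_i(\tilde x_i)-h_i(z_i)=T_i(x_i)-T_i(z_i).$$
At equilibrium, $T_i'/h_i'=p_i^*/(p_i^*+n_i)\in(0,1)$. By the mean value theorem, $\tilde x_i-z_i$ equals $x_i-z_i$ times a factor in $[\eta,1]$. By Lemma 2(a), the same is true of $\xi_i-z_i$. Since $z_i$ and $\xi_i$ are within $\|v-v^*\|_\infty$ of $x^*$,
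$$|x_i(v)-x^*|\le(1+2/\eta)\,\|v-v^*\|_\infty.\tag{18}$$

Put $X=|x_i-z_i|$ and $Z=|z_{ij}-z_i|$. The number $Z$ is the same for all $j\sim i$. For some neighbor $j$ we have $(z_{ij}-z_i)(x_i-z_i)\le0$, and then $|d_{ij}|\ge\eta X+Z$. For every neighbor $k$ we have $|\xi_i-z_{ik}|\le X+Z$. Therefore, near $v^*$,
$$\|b(v)-v\|_\infty\ge\eta\,\|\tau(v)-v\|_\infty.\tag{19}$$

*A uniform halving time.* We claim that there is $n$ such that $D^{(t)}\le1/n$ implies $D^{(t+n)}\le D^{(t)}/2$.

Otherwise, for each $n$ choose a time $t_n$ at which this fails. Shift time by $t_n$, subtract $v^*$ from $a$, $v$ and $b$, and divide by $D^{(t_n)}>0$. Center and rescale the functions $\phi_i$ in the same way.

By the Arzelà–Ascoli theorem and a diagonal argument, the rescaled functions, sequences and smoothing parameters converge along a subsequence. The limit functions are defined on $\mathbb R$, vanish at zero, and have difference quotients in $[\eta,1-\eta]$. The limit sequences satisfy the hypotheses of Lemma 3 with fixed point $0$. They also satisfy (19), their smoothing parameters are bounded away from zero, and their error is at least $1/2$ at all times.

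By Lemma 3, the records of the limit system converge. Equation (9) and the lower bound on the parameters then give $a^{(t)}-v^{(t)}\to0$ and $b^{(t)}-a^{(t)}\to0$. By (19), the limit of the records is a fixed point, so it is $0$. The error then tends to zero, a contradiction.

Thus $D^{(t)}\to0$ geometrically. By (18) and (17), $r_t$ and $x^{(t)}-x^*$ also tend to zero geometrically. Finally,
$$s_i^{(t+1)}-s_i^{(t)}=\kappa_i^{(t)}\big(x_i(v^{(t)})-x^{(t)}\big),$$
so every request converges geometrically. The limit is an NE by Proposition 2. ∎

### G. Proof of Theorem 2

Write $y_0=y(m^*)$ and $\gamma_i=\nabla_{m_i}y(m^*)$. Let $\gamma$ be the full gradient of $y$ at $m^*$.

(a) Any Pareto optimum with $y>0$ and interior contributions satisfies Samuelson's condition $R:=\sum_j\rho_j=1$. To see this, change $y$ by $\delta$ and each $\beta_j$ by $\delta\rho_j/R$. This preserves feasibility for small $\delta$. To first order, it changes each utility by a positive multiple of $\delta(R-1)$.

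Suppose that $\gamma_i=0$. By (R2), there is a closed ball $V$ around $m_i^*$ on which $u_i(\cdot,m_{-i}^*)$ has a negative definite Hessian. By (R3), this payoff is at most $u_i(m^*)-\eta$ outside $V$, for some $\eta>0$.

Replace $g_i(y)$ by $g_i(y)-\epsilon e^{-y}$. This preserves (A1) and (A2). Since $\gamma_i=0$, the point $m_i^*$ is still critical. For small $\epsilon\in(0,\eta)$, the payoff is still concave on $V$, and messages outside $V$ are still worse. So $m^*$ is also an NE for the new profile.

However, $\rho_i$ has strictly increased at the outcome, and the other $\rho_j$ are unchanged. Samuelson's condition cannot hold for both profiles. This contradicts efficiency.

(b) *Step 1: sharpening the utilities.* For $K>0$, define $g_i^K$ by $g_i^K(y_0)=g_i(y_0)$ and
$$(g_i^K)'(y)=g_i'(y)\Big[1-\frac12\tanh\frac{2K(y-y_0)}{g_i'(y_0)}\Big].$$
This derivative is positive and strictly decreasing. It is larger than $g_i'$ to the left of $y_0$ and smaller to the right. Hence (A1) and (A2) still hold, and $g_i^K\le g_i$. At $y_0$, the difference $g_i^K-g_i$ has value $0$, first derivative $0$ and second derivative $-K$.

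The new payoffs satisfy $u_i^K\le u_i$, with equality at $m^*$. So $m^*$ remains an NE and (R3) is preserved. This is a monotonic transformation in the sense of Maskin [24]. Moreover,
$$\nabla^2u_i^K(m^*)=\nabla^2u_i(m^*)-K\gamma\gamma^{\top},$$
so (R2) is preserved.

By the implicit function theorem, for $m_{-i}$ near $m_{-i}^*$ the payoff $u_i^K$ has a unique maximizer in a small ball around $m_i^*$. This maximizer is a $C^1$ function of $m_{-i}$. By (R3), it is the global best response. Thus JP is a $C^1$ map near its fixed point $m^*$.

*Step 2: the limiting Jacobian.* Put $A_i=-\nabla^2_{m_im_i}u_i(m^*)$, which is positive definite, and $B_{ij}=\nabla^2_{m_im_j}u_i(m^*)$. The derivative of $BR_i$ in $m_j$ is
$$J_{ij}^K=(A_i+K\gamma_i\gamma_i^{\top})^{-1}(B_{ij}-K\gamma_i\gamma_j^{\top}).$$
For $i\notin\mathcal I$, this does not depend on $K$. For $i\in\mathcal I$, let $\mu_i=\gamma_i^{\top}A_i^{-1}\gamma_i>0$. The Sherman–Morrison formula gives
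$$J_{ij}^K=A_i^{-1}B_{ij}-\frac{K}{1+K\mu_i}\,A_i^{-1}\gamma_i\big(\gamma_i^{\top}A_i^{-1}B_{ij}+\gamma_j^{\top}\big).$$
So $J_{ij}^K$ has a limit $J_{ij}^\infty$ as $K\to\infty$, and $\gamma_i^{\top}J_{ij}^\infty=-\gamma_j^{\top}$.

The Jacobian $F_K$ of JP at $m^*$ has diagonal blocks $(1-\kappa_i)I$ and off-diagonal blocks $\kappa_iJ_{ij}^K$. It converges to a matrix $F_\infty$. Block $j$ of $\gamma^{\top}F_\infty$ is
$$(1-\kappa_j)\gamma_j^{\top}-\sum_{i\in\mathcal I\setminus\{j\}}\kappa_i\gamma_j^{\top}.$$
Since $\gamma_j=0$ for $j\notin\mathcal I$, it follows that
$$\gamma^{\top}F_\infty=\lambda\gamma^{\top},\qquad\lambda=1-\sum_{i\in\mathcal I}\kappa_i<-1.\tag{20}$$

*Step 3: instability of the pool.* Take a small closed disc around $\lambda$ that misses the closed unit disc and contains no other eigenvalue of $F_\infty$. Let $\Pi_K$ be the spectral projection of $F_K$ for the eigenvalues in this disc. The resolvent integral over its boundary shows that $\Pi_K\to\Pi_\infty$. By (20), $\gamma^{\top}\Pi_\infty=\gamma^{\top}\ne0$.

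Fix $K$ so large that $\gamma^{\top}\Pi_K\ne0$. Let $E^u$ be the sum of the generalized eigenspaces of $F_K$ with eigenvalues of modulus above one. Then $\gamma^{\top}$ does not vanish on $E^u$.

We use the strong unstable manifold theorem [25, Thm. 5.1], which requires neither invertibility nor the absence of eigenvalues of modulus one. It states that a $C^1$ map has a local $C^1$ manifold through its fixed point, tangent to $E^u$, each point of which has a backward orbit converging to the fixed point.

Since $\gamma^{\top}$ does not vanish on $E^u$, this manifold contains a point $m'$ with $y(m')\ne y_0$. There are initial messages arbitrarily close to $m^*$ from which JP later reaches $m'$. Hence $m^*$ is not stable. ∎

### H. The smooth version and the proof of Corollary 1

*Construction.* Let $d=d_{ij}$. Cover the open set $\{d\ne0\}$ by open balls $V_1,V_2,\dots$ whose closures lie in it. On $V_n$ the function $d$ has a constant sign $\chi_n$, and $|d|\ge\delta_n$ for some $\delta_n>0$. Let $\psi_n$ be a $C^\infty$ function with values in $[0,1]$ that is positive exactly on $V_n$. Then
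$$\sigma_{ij}=\sum_{n\ge1}2^{-n}\min\big\{\delta_n,\ \|\psi_n\|_{C^n}^{-1}\big\}\,\chi_n\psi_n$$
is $C^\infty$ and satisfies (6).

*Regularity.* Take a smooth and separable profile whose caps do not bind at the Lindahl allocation, such as the one in Section V. Every NE of the smooth version satisfies (R1).

Given $m_{-i}$, use $(x,w)$ as smooth coordinates for $m_i$, where $w$ lists the quantities squared in (7). The payoff is
$$g_i(e^x)-c_i\big(T_i(x)+\|w\|^2\big).$$
At its critical point $(x^*,0)$, the Hessian is block diagonal, with blocks
$$(y^*)^2\big(g_i''-(p_i^*)^2c_i''\big)-n_iy^*c_i'<0\qquad\text{and}\qquad-2c_i'I.$$
This gives (R2).

For (R3), take a sequence $m^n$ as in that condition. By Lemma 1, the peak of OP $i$'s utility on the tariff tends to $x^*$. Fix a small $\delta>0$. For large $n$, single-peakedness bounds the payoff on $|x-x^*|\ge\delta$ by the larger of its values at $(x^*\pm\delta,0)$. These values converge to numbers below $u_i(m^*)$. Hence $x^n\to x^*$. Since $c_i$ is strictly increasing, also $w^n\to0$. Thus $m_i^n\to m_i^*$.

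*Conclusion.* The smooth version is efficient by Proposition 2 and has a regular NE. Constant parameters in $(0,1)$ with sum below two satisfy (S1)–(S3), so Theorem 1 gives sufficiency. Theorem 2 gives necessity. ∎
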